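# Approximation Schemes for Capacitated Assortment Optimization with a Fixed Number of Continuous Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study capacitated assortment planning when each utility is a linear function of a fixed number of random coefficients, plus independent noise with an increasing failure rate. For every fixed coefficient distribution with a density, we give a polynomial-time algorithm whose error is at most $\epsilon$ times the largest profit margin. For mixed logit with normal coefficients and for factor probit, we obtain a $(1-\epsilon)$-approximation when the ratio of margins is bounded. Neither result limits the variance of the utilities. Unless P = NP, the density cannot be dropped from the first result, nor the bound on margins from the second.

**Keywords:** Assortment Planning, Mixed Logit, Probit, Sum-of-Ratios, and Polynomial-time Approximation Scheme.

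## 1. Motivation and Introduction

A retailer with limited shelf space must decide which products to carry, and the answer depends on how customers substitute among them. The multinomial logit model makes this decision tractable, but it does not allow similar products to have correlated utilities. Much of the assortment literature asks how much correlation can be admitted before optimization becomes intractable.

Rusmevichientong, Shen and Shmoys [21] treated the nested logit model, in which correlation is confined to disjoint groups of products. They reduced the capacitated problem to maximizing a sum of ratios and gave a polynomial-time approximation scheme (PTAS) for a fixed number of groups. That model is now well understood [9, 10, 14, 23]. Fully polynomial schemes are also known for mixtures of a fixed number of logit models [10, 19]. When the number of customer types is unrestricted, the problem is very hard to approximate [2, 10]. General guarantees for that case, such as those in [4, 20], lose a factor that depends on the margins. Special forms of random parameters are treated in [22].

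Empirical work often describes correlation differently. Each product has a few characteristics, and customers' tastes for them follow a continuous distribution, usually a normal one. Examples are the random-coefficients logit model [5, 18], the pure characteristics model [6] and the factor probit model [12]. In the logit case the objective is an integral of ratios, and every product appears in every ratio. As noted in [13], algorithms designed for other choice models do not apply to probit or to continuous mixtures. A standard remedy is to sample customers and solve an integer program [16], which gives no polynomial running time.

In this paper, we show that these models admit approximation schemes when the number $d$ of random coefficients is fixed.

* For any fixed distribution of the coefficients with a density, and independent noise with increasing failure rate, we find an assortment whose profit is within $\epsilon\pi_{\max}$ of the optimum, where $\pi_{\max}$ is the largest margin (Theorem 4.1).
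* With normal coefficients and a bounded ratio of margins, we give a PTAS for the three models above, however small the purchase probability is (Theorem 5.1).

To our knowledge, no approximation scheme has been published for these models when the variance of the utilities is unrestricted. In that regime, choice probabilities can change arbitrarily fast with the customer's tastes, so no fixed grid of customer types evaluates all assortments accurately. Our running times are polynomial in the number of products, but the exponent grows at least doubly exponentially in $1/\epsilon$. The results therefore concern complexity and are not practical algorithms.

The main step is a structural theorem. Any assortment can be thinned, at little loss, so that a constant number of affine functions separate the utilities of its high-margin products from those of its low-margin products. This extends, in spirit, the approximation of a convex body by a polytope with few facets [11]. We also use three known techniques: a symmetry argument from geometric sampling [8], dynamic programming over rounded sums [10, 19], and grid shifting [15].

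## 2. Problem Formulation

There are $N$ products. Product $\ell$ has a margin $\pi_\ell\ge0$, a cost $c_\ell\ge0$ and a vector of characteristics $x_\ell\in\mathbb R^d$. Index $0$ is the no-purchase option, with $\pi_0=0$ and $x_0=0$. We scale the margins so that $\pi_{\max}=1$. A customer with random coefficients $\theta\in\mathbb R^d$ has utilities

$$U_\ell(\theta)=x_\ell\cdot\theta+\xi_\ell,\qquad \ell=0,1,\dots,N,\tag{1}$$

where $\theta,\xi_0,\dots,\xi_N$ are independent. Mean utilities are included in the $\xi_\ell$. When offered $S$, the customer selects an option of largest utility in $S\cup\{0\}$. Ties go to option $0$, then to the lowest margin, then to the lowest index.

We assume that $\xi_1,\dots,\xi_N$ have *increasing failure rate*, meaning that each function $\bar F_\ell(u)=\Pr(\xi_\ell>u)$ is log-concave. Their distributions may differ. Constants qualify, as do all variables with log-concave densities.

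Gumbel, normal and constant noise give the mixed logit, factor probit and pure characteristics models, respectively. The nested logit model with $G$ groups and dissimilarity factors in $(0,1)$ also has the form (1), with $d=G$ [7]. An affine change of $\theta$ can be absorbed into the $x_\ell$ and $\xi_\ell$. A standard normal $\theta$ therefore covers every mean and covariance matrix.

Let $r(S,\theta)$ be the expected margin earned given $\theta$, and let $\Pi(S)=\mathbb E\,r(S,\theta)$. We write $c(S)=\sum_{\ell\in S}c_\ell$, and similarly for other sums. The problem is

$$\text{(ASSORTMENT)}\qquad Y^*=\max\{\Pi(S)\mid S\subseteq\{1,\dots,N\},\ c(S)\le C\}.$$

Running times count operations on real numbers and calls to evaluation routines for models of the form (1). These routines return a univariate quantile, the probability that $(\theta,\xi_0,\xi_\ell)$ lies in a given polyhedron, or the profit of a given assortment. They involve only integration in at most $d+2$ dimensions.

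The following lemma, proved in Section 6, explains two of our assumptions. Its second part is a variant of a known fact about geometric coverage [3].

**Lemma 2.1** (Hardness). *Unless P = NP, the following hold, both for constant noise and for Gumbel noise.*

*(a) With a standard normal $\theta$, $d=44$ and unrestricted margins, ASSORTMENT has no PTAS.*

*(b) With a finitely supported $\theta$ given in the input, $d=6$ and unit margins, there is an $\epsilon>0$ for which no polynomial-time algorithm achieves $Y^*-\epsilon$.*

## 3. Connection to Separation by Affine Functions

Throughout this section, $\theta$ is uniform on $I=[0,1]^d$. For a set $T$ of options, let $X(T)=\max_{\ell\in T}U_\ell(\theta)$, with $X(\emptyset)=-\infty$. An affine function is *admissible* if its gradient is one of $x_0,\dots,x_N$. The *$n$-grid* is the partition of $I$ into $n^d$ cubes of side $1/n$.

We begin with an estimate that does not depend on the number of products.

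**Lemma 3.1** (Boundary Layer). *For any finite family of affine functions $f_\ell$ with gradients $y_\ell$, and any $t>0$,*

$$\Pr\Big(\max_\ell\{f_\ell(\theta)-t\|y_\ell\|_1\}\le0<\max_\ell\{f_\ell(\theta)+t\|y_\ell\|_1\}\Big)\le4dt.$$

*Proof.* Let $K_0\subseteq\mathbb R^d$ be the convex set on which the first inequality holds. Let $K_i$ consist of the points whose translates by at most $2t$ along the $i$th axis all lie in $K_{i-1}$. Each $K_i$ is convex, and the second inequality fails exactly on $K_d$. A line parallel to the $i$th axis meets $K_{i-1}\setminus K_i$ in length at most $4t$. Hence each of these $d$ differences has volume at most $4t$ in $I$. ∎

For $T'\subseteq T$, call the pair $(T',T)$ *$(m,\eta)$-simple* if there is a finite set $\mathcal A$ of admissible functions, determined by $(\xi_\ell)_{\ell\in T}$ alone, such that

$$\mathbb E|\mathcal A|\le m\qquad\text{and}\qquad\Pr\big(X(T')\le\rho(\theta)\le X(T)\text{ for some }\rho\in\mathcal A\big)\ge1-\eta.$$

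Simple pairs can be combined. If each $(T_i',T_i)$ is $(m_i,\eta_i)$-simple and $T\supseteq\bigcup_iT_i$, then $(\bigcup_iT_i',T)$ is $(\sum_im_i,\sum_i\eta_i)$-simple. Indeed, the largest of the values $\rho_i(\theta)$ satisfies the required inequalities.

The next lemma contains the central idea. Any set of products has a simple subset that exceeds a given affine function almost as often as the whole set does.

**Lemma 3.2** (Thinning). *Let $T$ be a nonempty set of products, let $\rho$ be admissible, and let $0<\eta<1$. There is a set $T'\subseteq T$ such that*

$$\Pr\big(X(T')\le\rho(\theta)<X(T)\big)\le\eta$$

*and $(T',T)$ is $(m(\eta),\eta)$-simple, where $m(\eta)=4(1+\ln(4/\eta))\lceil32d/\eta\rceil^{2d}$.*

*Proof.* Put $n=\lceil32d/\eta\rceil$ and $M=\ln(4/\eta)$. For a cube $Q$ of the $n$-grid, let $V_\ell^-(Q)$ and $V_\ell^+(Q)$ be the minimum and maximum of $U_\ell-\rho$ on the closure of $Q$. Each is $\xi_\ell$ plus a constant. Their difference is $s_\ell=\|x_\ell-\nabla\rho\|_1/n$ for every cube.

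*Construction.* For each $Q$, define

$$p_{\ell Q}=\Pr(V_\ell^-(Q)>s_\ell),\qquad \kappa_{\ell Q}=\frac{p_{\ell Q}}{\Pr(V_\ell^-(Q)>0)},$$

with $\kappa_{\ell Q}=0$ if $p_{\ell Q}=0$. Let $T_Q=T$ if $\sum_{\ell\in T}p_{\ell Q}\le M$. Otherwise, choose $T_Q\subseteq T$ with $M\le\sum_{\ell\in T_Q}p_{\ell Q}\le M+1$. Cube $Q$ retains each $\ell\in T_Q$ independently with probability $\kappa_{\ell Q}$. Let $T'$ be the set of products retained by at least one cube.

*Loss.* Fix $\theta\in Q$. The probability that $Q$ retains some $\ell$ with $V_\ell^-(Q)>0$ is

$$1-\prod_{\ell\in T_Q}(1-p_{\ell Q})\ \ge\ \Pr\big(V_\ell^-(Q)>s_\ell\text{ for some }\ell\in T\big)-e^{-M}.$$

Moreover, $U_\ell(\theta)-\rho(\theta)>2s_\ell$ implies $V_\ell^-(Q)>s_\ell$. We average over $\theta$ and apply Lemma 3.1, with $t=2/n$, to each realization of the noise. This gives

$$\Pr(X(T')>\rho(\theta))\ge\Pr(X(T)>\rho(\theta))-8d/n-e^{-M}.$$

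Since $X(T')\le X(T)$, the probability in the statement has expectation at most $\eta/2$ over the choice of $T'$.

*Simplicity.* For each cube $Q'$, let $Z_{Q'}=\max_{\ell\in T}V_\ell^-(Q')$. Choose $u_{Q'}$ such that

$$\Pr(Z_{Q'}<u_{Q'})\le e^{-M}\le\Pr(Z_{Q'}\le u_{Q'}).$$

By independence, the second inequality implies

$$\sum_{\ell\in T}\Pr(V_\ell^-(Q')>u_{Q'})\le M.\tag{2}$$

Let $\mathcal A$ contain the $n^d$ functions $\rho+u_{Q'}$. Add the realized function $U_\ell$ for each $\ell\in T'$ that satisfies $V_\ell^+(Q')>u_{Q'}$ for some $Q'$. For $\theta\in Q'$, the number $\max\{\rho(\theta)+u_{Q'},X(T')\}$ is the value of a member of $\mathcal A$. It is at most $X(T)$ whenever $Z_{Q'}\ge u_{Q'}$. Thus the failure probability is at most $e^{-M}\le\eta$ for every $T'$.

It remains to bound the size of $\mathcal A$. For $s\ge0$ and all $a,a'$ with $\bar F_\ell(a)>0$,

$$\frac{\bar F_\ell(a+s)}{\bar F_\ell(a)}\,\bar F_\ell(a')\le\bar F_\ell(a+s)+\bar F_\ell(a'+s).\tag{3}$$

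If $a'\ge a$, the left side is at most the first term on the right, by monotonicity. If $a'<a$, it is at most the second term, by log-concavity. Inequality (3) gives

$$\kappa_{\ell Q}\Pr(V_\ell^+(Q')>u_{Q'})\le p_{\ell Q}+\Pr(V_\ell^-(Q')>u_{Q'}).$$

By (2), the sum over $\ell\in T_Q$ is at most $2M+1$. Summing over $Q$ and $Q'$, we find that the expectation of $|\mathcal A|$ over both $T'$ and the noise is at most $n^d+(2M+1)n^{2d}\le m(\eta)/2$.

The loss divided by $\eta$, plus $\mathbb E[\,|\mathcal A|\mid T']/m(\eta)$, therefore has expectation at most one. Some outcome of $T'$ makes both terms at most one. ∎

The set $\mathcal A$ depends on the noise. We now replace it by a fixed set.

**Lemma 3.3** (Fixed Separators). *Let $(T',T)$ be $(m,\eta)$-simple, let $T^+$ be disjoint from $T$, and let $k\ge1$ be an integer. There is a deterministic set $\Gamma$ of at most $2km$ admissible functions such that*

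$$\Pr\big(X(T)<X(T^+),\text{ but no }\rho\in\Gamma\text{ has }X(T')\le\rho(\theta)<X(T^+)\big)\le2\Big(\eta+\frac1{k+1}\Big).$$

*Proof.* Let $\xi^0$ be the noise vector of $T$, and let $\xi^1,\dots,\xi^k$ be independent copies. Set $\Gamma=\bigcup_{i=1}^k\mathcal A(\xi^i)$. For $0\le i\le k$, let $Z_i$ be the least value $\rho(\theta)$, over $\rho\in\mathcal A(\xi^i)$, that is at least the value of $X(T')$ under $\xi^i$. Put $Z_i=\infty$ if there is no such value.

If the event in the statement occurs, then either $Z_0>X(T)$, or $Z_0$ is the unique largest of those $Z_i$ that lie below $X(T^+)$. The first alternative has probability at most $\eta$. Given $\theta$ and $X(T^+)$, the $Z_i$ are exchangeable, so the second has probability at most $1/(k+1)$. Since $\mathbb E|\Gamma|\le km$, some outcome of the copies meets both bounds within a factor of two. ∎

For an integer $L\ge1$, divide the products into the groups $H_j=\{\ell:\lfloor L\pi_\ell\rfloor=j\}$, $0\le j\le L$. For an assortment $S$, write

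$$S_j=S\cap H_j,\qquad S_{<j}=\{0\}\cup\bigcup_{i<j}S_i,\qquad S_{\ge j}=\bigcup_{i\ge j}S_i.$$

For $j\ge 1$, the customer yields a margin of at least $j/L$ exactly when $X(S_{<j})<X(S_{\ge j})$. Therefore

$$0\le r(S,\theta)-\frac1L\sum_{j=1}^L\Pr\big(X(S_{<j})<X(S_{\ge j})\mid\theta\big)\le\frac1L.\tag{4}$$

In Section 5 we will need to protect some products from thinning. Call a set $B$ of products *$b$-light* if it is empty, or if $\xi_0\ge0$ almost surely and $\sum_{\ell\in B}\Pr(\max_IU_\ell>0)\le b$.

**Theorem 3.4** (Separation). *For all $d$, $L$, $b\ge 0$ and $0<\epsilon<1$, there is a number $m$ with the following property. For every assortment $S$ and every $b$-light $B\subseteq S$, there are a set $S'$ with $B\subseteq S'\subseteq S$ and a set $\Gamma$ of at most $m$ admissible functions such that, with probability at least $1-\epsilon$, for all $1\le j\le L$,*

$$X(S_{<j})<X(S_{\ge j})\quad\Longrightarrow\quad X(S'_{<j})\le\rho(\theta)<X(S'_{\ge j})\ \text{ for some }\rho\in\Gamma.$$

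*Proof.* Put $\eta=\epsilon/(3L^2)$ and $k=\lceil1/\eta\rceil$. For $T\subseteq B$, the pair $(T\cup\{0\},T\cup\{0\})$ is $(b+1,0)$-simple. To see this, let $\mathcal A$ contain $U_0$ and those $U_\ell$, $\ell\in T$, that are positive somewhere on $I$.

We build $S'$ from the lowest group upward, keeping $(S'_{<j},S_{<j})$ $(m_j,(j-1)\eta)$-simple. Start with $S_0'=B\cap H_0$ and $m_1=b+1$.

At step $j$, apply Lemma 3.3 with $T^+=S_j$. It gives a set $\Gamma_j$ of size at most $g_j=2km_j$, with failure probability at most $2j\eta$. If $S_j$ is nonempty, apply Lemma 3.2 to $S_j$ once for each $\rho\in\Gamma_j$, with accuracy $\eta/g_j$. Let $S_j'$ be the union of the resulting subsets and $B\cap H_j$. Combining simple pairs preserves the invariant, with

$$m_{j+1}=m_j+b+1+g_j\,m(\eta/g_j).$$

Outside an event of probability $2j\eta+\eta\le3L\eta$, we also have

$$X(S_{<j})<X(S_j)\quad\Longrightarrow\quad X(S'_{<j})\le\rho(\theta)<X(S_j')\ \text{ for some }\rho\in\Gamma_j.\tag{5}$$

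Let $\Gamma=\bigcup_j\Gamma_j$ and $m=\sum_jg_j$. With probability at least $1-\epsilon$, (5) holds for all $j$. Suppose then that $X(S_{<j})<X(S_{\ge j})$, and let $i\ge j$ be the least index with $X(S_i)=X(S_{\ge j})$. Then $X(S_{<i})<X(S_i)$, so some $\rho\in\Gamma$ satisfies

$$X(S'_{<j})\le X(S'_{<i})\le\rho(\theta)<X(S_i')\le X(S'_{\ge j}).\qquad∎$$

## 4. An Additive Scheme when $d$ is Fixed

Our first main result applies to any distribution of tastes with a density.

**Theorem 4.1** (Additive Scheme). *Fix $d$, $\epsilon>0$ and a distribution of $\theta$ with a density on $\mathbb R^d$. There is an algorithm, with running time polynomial in $N$, that returns a feasible assortment $S$ with $\Pi(S)\ge Y^*-\epsilon\pi_{\max}$. This holds for all characteristics, margins and costs, and all independent noise in which $\xi_1,\dots,\xi_N$ have increasing failure rate.*

The algorithm guesses the functions of Theorem 3.4 and then searches for an assortment that they separate equally well. The next lemma shows which quantities must be matched. For finitely many points $(\alpha_i,\beta_i)\in[0,1]^2$, let $\operatorname{area}\{(\alpha_i,\beta_i)\}$ be the area of $\bigcup_i[0,\alpha_i]\times[0,\beta_i]$.

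**Lemma 4.2** (Area Formula). *If $X$ and $X'$ are independent and $u_1,\dots,u_m$ are real, then*

$$\Pr(X\le u_i<X'\text{ for some }i)=\operatorname{area}\{(\Pr(X\le u_i),\Pr(X'>u_i))\}.$$

*Decreasing every $\alpha_i$, or every $\beta_i$, by at most $\delta$ decreases the area by at most $\delta$.*

*Proof.* The events $\{X\le u_i\}$ are nested, so they have the same joint law as initial intervals of $[0,1]$ with the corresponding lengths. The same is true of the events $\{X'>u_i\}$, and independence gives the formula. For the last claim, each horizontal or vertical section loses at most $\delta$ in length. ∎

A *test* is a pair $(Q,\rho)$ consisting of a grid cube and an admissible function. Let

$$h_\ell^+=\Pr\big(\max_Q(U_\ell-\rho)>0\big),\qquad h_\ell^-=\Pr\big(\min_Q(U_\ell-\rho)>0\big).$$

For an assortment $A$, define

$$\alpha_j(A,Q,\rho)=\prod_{\ell\in A_{<j}}(1-h_\ell^+),\qquad\beta_j(A,Q,\rho)=1-\prod_{\ell\in A_{\ge j}}(1-h_\ell^-).$$

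For every $\theta\in Q$, these satisfy

$$\alpha_j\le\Pr(X(A_{<j})\le\rho(\theta)\mid\theta),\qquad\beta_j\le\Pr(X(A_{\ge j})>\rho(\theta)\mid\theta).\tag{6}$$

Put $N'=\lceil(N+1)/\epsilon\rceil$. A test with $\rho(\theta)=x_i\cdot\theta+u$ is *rounded* if, for some option $\ell$ and some $1\le k<N'$, the intercept $u$ is the lower $k/N'$-quantile of $\max_{\theta\in Q}(U_\ell(\theta)-x_i\cdot\theta)$. Each cube has $O(N^3/\epsilon)$ rounded tests.

**LIST$(\epsilon,b)$:**

**Input:** Parameters $0<\epsilon<1$ and $b\ge0$. Each product may also carry two nonnegative integer labels.

**Description:** Put $L=\lceil1/\epsilon\rceil$, take $m$ from Theorem 3.4, and put $n=\lceil8dm/\epsilon\rceil$. For every way of choosing at most $m$ rounded tests for each cube of the $n$-grid, do the following.

1. For each chosen test, each sign and each product, round $\min\{-\ln(1-h_\ell^\pm),\ln(1/\epsilon)\}$ down to a multiple of $\epsilon/N$.
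2. Define the *profile* of $A$ to consist of the sums of these numbers over $A\cap H_j$, for each test, sign and $j$, together with the two label sums of $A$.
3. By dynamic programming over the products, find a least-cost assortment for each attainable profile.

**Output:** All assortments found in step 3.

For fixed $d$, $\epsilon$ and $b$, the number of chosen tests and the length of a profile are constants. The running time is therefore polynomial in $N$ and the largest label. The output does not depend on the distribution of $\theta$ or on $C$. Nevertheless, it contains a substitute for every assortment that is nearly as profitable at nearly every point of $I$.

**Lemma 4.3** (Dominating List). *For every $S$ and every $b$-light $B\subseteq S$, there are a set $S'$ with $B\subseteq S'\subseteq S$ and an output $A$ of* LIST$(\epsilon,b)$ *such that $c(A)\le c(S')$, the label sums of $A$ and $S'$ agree, and*

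$$\int_I\big(r(S,\theta)-r(A,\theta)\big)^+\,d\theta\le8\epsilon.$$

We prove this lemma in Section 4.2.

### 4.1 Proof of the Main Result (Theorem 4.1)

Since $\theta$ has a density, we can choose a box and a number $\lambda\ge1$ with the following property. After an affine change that maps the box to $I$, every measurable $g:\mathbb R^d\to[0,1]$ satisfies

$$\mathbb E\,g(\theta)\le\lambda\int_Ig+\epsilon/2.$$

Run LIST$(\epsilon/(16\lambda),0)$ without labels, and return its most profitable feasible output. Apply Lemma 4.3 to an optimal $S$, with $B=\emptyset$. The resulting $A$ is feasible. Taking $g=(r(S,\cdot)-r(A,\cdot))^+$ shows that $\Pi(A)\ge Y^*-\epsilon$. ∎

The same proof covers joint assortment and pricing over finite price menus. Treat each pair of a product and a price as a separate option, and let the dynamic program select at most one option per product.

### 4.2 Proof of Lemma 4.3

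Take $S'$ and $\Gamma$ from Theorem 3.4. Fix $j$, and let $Q$ be the cube containing $\theta$. We start from $\Pr(X(S_{<j})<X(S_{\ge j})\mid\theta)$ and make four replacements. For each, we bound the integral over $I$ of the positive part of the decrease.

*First*, replace it by the conditional probability that $X(S'_{<j})\le\rho(\theta)<X(S'_{\ge j})$ for some $\rho\in\Gamma$. This loses at most $\epsilon$, by Theorem 3.4. By Lemma 4.2, the new quantity is the area determined by the right sides of (6) for $S'$.

*Second*, replace those right sides by $\alpha_j(S',Q,\rho)$ and $\beta_j(S',Q,\rho)$. The function $U_\ell-\rho$ varies on $Q$ by $\|x_\ell-\nabla\rho\|_1/n$. Lemma 3.1, with $t=1/n$, thus shows that each gap in (6) has integral at most $4d/n$. There are at most $2m$ gaps, so the loss is at most $8dm/n\le\epsilon$.

*Third*, lower the intercept of each test to the nearest rounded value. This cannot decrease $\beta_j$. Each $h_\ell^+$ increases by at most $1/N'$, so $\alpha_j$ decreases by at most $(N+1)/N'\le\epsilon$. If no rounded value lies at or below the intercept, then $\alpha_j\le1/N'$, and we delete the test. The area loses at most $\epsilon$.

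*Fourth*, the resulting collection of tests is one of those enumerated by LIST. Let $A$ be the output that has the same profile as $S'$ for this collection. Then $c(A)\le c(S')$, and the label sums agree. For any set of products, the exponential of minus the rounded sum exceeds $\prod_\ell(1-h_\ell^\pm)$ by an amount in $[0,2\epsilon]$, because truncation and rounding each contribute at most $\epsilon$. The values of $\alpha_j$ and $\beta_j$ for $A$ are therefore within $2\epsilon$ of those for $S'$. Replacing $S'$ by $A$ loses at most $4\epsilon$.

By (6) and Lemma 4.2, the final area is at most $\Pr(X(A_{<j})<X(A_{\ge j})\mid\theta)$. We average over $j$ and use (4). The total loss is at most $7\epsilon+1/L\le8\epsilon$. ∎

## 5. A PTAS for Normal Coefficients

An additive guarantee says little when few customers buy. For normal coefficients, we can make the error proportional to $p^*$, the largest purchase probability of a feasible assortment.

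**Theorem 5.1** (PTAS). *Fix $d$ and $\epsilon>0$, and let $\theta$ be normal. Suppose that either*

*(i) $\xi_0,\dots,\xi_N$ are standard Gumbel variables plus constants, or*

*(ii) $\xi_0$ is normal or constant, and $\xi_1,\dots,\xi_N$ have increasing failure rate.*

*Then a feasible $S$ with $\Pi(S)\ge Y^*-\epsilon\pi_{\max}p^*$ can be found in time polynomial in $N$. Since $Y^*\ge\pi_{\min}p^*$, where $\pi_{\min}$ is the smallest product margin, this is a PTAS whenever $\pi_{\max}/\pi_{\min}$ is bounded by a constant.*

We may take $\theta$ standard normal, $d\ge2$ and $\epsilon\le1/20$. For now, assume that $\xi_0\ge0$ almost surely. Section 5.1 reduces both cases of the theorem to this one. Constants hidden in $O(\epsilon)$ are absolute.

Call product $\ell$ *positive* if $U_\ell>0$. Only positive products are bought. Let $q(S)=\Pr(X(S)>0)$, and let $q^*$ be its maximum over feasible $S$. We may assume $q^*>0$. Any positive value $q(S)$ is approximated from above, within a factor of two, by one of the numbers

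$$2^iq(\{\ell\}),\qquad1\le\ell\le N,\quad0\le i\le\lceil\log_2N\rceil.\tag{7}$$

We can thus guess $\bar q\in[q^*,2q^*]$. If $q^*$ exceeds a positive constant, Theorem 4.1 already gives error $\epsilon q^*$. Otherwise, let $\phi$ and $\Psi$ be the standard normal density and upper tail, and define $R$ by $\Psi(R)=\bar q$. We may assume that $R$ exceeds any required function of $d$ and $\epsilon$.

Write $e_\ell=x_\ell/\|x_\ell\|$ and $D_\ell=-\xi_\ell/\|x_\ell\|$, so that $\ell$ is positive exactly when $e_\ell\cdot\theta>D_\ell$. If $x_\ell=0$, let $e_\ell$ be any unit vector, and set $D_\ell=-\infty$ if $\xi_\ell>0$ and $D_\ell=\infty$ otherwise. Conditioning on the noise gives $\Pr(\min_{\ell\in S}D_\ell<z)\Psi(z)\le q(S)$. By independence,

$$q(S)\le\epsilon\Psi(z)\quad\Longrightarrow\quad\sum_{\ell\in S}\Pr(D_\ell<z)\le-\ln(1-\epsilon)\le2\epsilon.\tag{8}$$

We group the products by direction. Let $K\ge6$ be a constant chosen below, and put $k=\lceil d/\epsilon\rceil$. Cut the real line into consecutively numbered intervals of length $K/R$. For a shift $i\in\{0,\dots,k-1\}$, discard product $\ell$ if some coordinate of $e_\ell$ lies in an interval numbered $i$ modulo $k$.

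Each product is discarded for at most $d$ shifts, and discarding products does not reduce the sales of the others. Some shift therefore leaves a feasible assortment with profit at least $(1-\epsilon)Y^*$. The remaining products fall into at most $R^d$ *blocks*, one for each occupied cube left by the deleted slabs. Directions in different blocks are at least $K/R$ apart. Directions in the same block are at most $\Lambda/R$ apart, where $\Lambda=kK\sqrt d$. Let $S^h$ denote the part of $S$ in block $h$.

**Lemma 5.2** (Decoupling). *If $K$ is large enough in terms of $d$ and $\epsilon$, every feasible set $S$ of remaining products satisfies*

$$\sum_hq(S^h)\le2\bar q\qquad\text{and}\qquad\Pi(S)\le\sum_h\Pi(S^h)\le\Pi(S)+6\epsilon\bar q.$$

**Lemma 5.3** (Single Block). *For each block, one can construct in polynomial time a list of its subsets with the following property. For every feasible subset $S$ of the block, some listed $A$ has $c(A)\le c(S)$ and*

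$$\Pi(A)\ge\Pi(S)-O(\epsilon)\big(q(S)+q(A)\big)-\bar q/R^{d+1}.$$

The proofs are given in Sections 5.2 and 5.3.

### 5.1 Proof of Theorem 5.1

For each guess and shift, select one listed set per block so as to maximize the sum of their profits within the capacity. This is a multiple-choice knapsack problem, which can be solved within a factor $1-\epsilon$ in polynomial time [17]. Return the best assortment found, including the one supplied by Theorem 4.1.

Consider the correct guess and shift, and a feasible $S$ with $\Pi(S)\ge(1-\epsilon)Y^*$. Replace each $S^h$ by the set $A^h$ of Lemma 5.3. The union of the $A^h$ is feasible, so Lemma 5.2 applies to it as well as to $S$. Since $Y^*\le\bar q$ and $R\ge1/\epsilon$,

$$\sum_h\Pi(A^h)\ge\Pi(S)-O(\epsilon)\bar q-\bar q/R\ge Y^*-O(\epsilon)\bar q.$$

Applying Lemma 5.2 to the knapsack solution shows that its true profit is at least $Y^*-O(\epsilon)q^*$.

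It remains to remove the assumption $\xi_0\ge0$. In case (ii), subtract $\xi_0$ from every utility. This adds at most one normal coefficient, and it makes $U_0=0$ and $q^*=p^*$.

In case (i), normalize $\xi_0$ to be standard Gumbel, and let $\bar\xi_\ell$ be the constant added to the Gumbel variable of product $\ell$. Put $V=\sum_{\ell\in S}\exp(\bar\xi_\ell+x_\ell\cdot\theta)$. The purchase probability of $S$ is $\mathbb E[V/(1+V)]$. For feasible $S$ and $u\le0$,

$$\Pr(X(S)>u)=\mathbb E\big[1-\exp(-Ve^{-u})\big]\le2e^{-u}\,\mathbb E\frac V{1+V}\le2e^{-u}p^*.$$

Replacing $\xi_0$ by $\max\{\xi_0,-t\}$ therefore changes $\Pi(S)$ by at most $2p^*\,\mathbb E[e^{-\xi_0};\,\xi_0<-t]$. Since $e^{-\xi_0}$ is exponentially distributed, this is at most $\epsilon p^*$ for a constant $t=t(\epsilon)>0$. After adding $t$ to all utilities, we have $\xi_0\ge0$ and $q^*\le2e^tp^*$. The algorithm above, run with accuracy $\epsilon e^{-t}$, then has error $O(\epsilon)p^*$. Rescaling $\epsilon$ completes the proof. ∎

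### 5.2 Proof of Lemma 5.2

Let $\nu$ be the number of blocks that contain a positive product of $S$. We will show that

$$\mathbb E(\nu-1)^+\le3\epsilon\bar q.\tag{9}$$

This implies the lemma. First, $\sum_hq(S^h)=\mathbb E\nu\le\bar q+3\epsilon\bar q$. Second, a product bought from $S$ is also bought from its own block offered alone, so $\Pi(S)\le\sum_h\Pi(S^h)$. Third, the realized profits on the two sides agree when $\nu\le1$, and otherwise differ by at most $\nu\le2(\nu-1)$.

Define $z$ by $\Psi(z)=\bar q/\epsilon$, so that $z\ge R/2$. Call $\ell\in S$ *ordinary* if $D_\ell\ge z$. Let $\nu'$ count the blocks that contain a positive ordinary product. Then

$$(\nu-1)^+\le(\nu'-1)^++\sum_{\ell\in S}\mathbf 1\{D_\ell<z,\ X(S\setminus\{\ell\})>0\}.$$

By independence and (8), the last sum has expectation at most $2\epsilon\bar q$.

To bound $(\nu'-1)^+$, fix the noise. Let $\sigma$ be the uniform probability measure on the unit sphere. Partition the sphere into cells $E$ of angular diameter at most $1/R$ and measure $\sigma(E)=\Omega_d(R^{1-d})$. The Voronoi cells of a maximal $1/(2R)$-separated set have these properties. Consider the cells that contain the direction of an ordinary product with finite $D_\ell$. Let $D_E\ge R/2$ be the least such $D_\ell$ in cell $E$, and set

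$$\psi_E=\Pr\big(\|\theta\|^2>D_E^2(1+2/R^2)\big).$$

If this event occurs and $\theta/\|\theta\|\in E$, then the product attaining $D_E$ is positive. The norm and direction of $\theta$ are independent, so

$$\sum_E\sigma(E)\psi_E\le\Pr(X(S)>0\mid\xi).\tag{10}$$

At most one block has a direction at an angle less than $K/(2R)$ from $\theta$, and different blocks use different cells. Hence $(\nu'-1)^+$ is at most the number of cells that contain a positive ordinary product and lie at an angular distance $\gamma\ge K/(3R)$ from $\theta$. For such a cell, $\gamma<\pi/2$ and

$$\|\theta\|^2>D_E^2/\cos^2\gamma\ge D_E^2(1+\gamma^2).$$

The chi-square failure rate tends to $1/2$, so it is at least $1/4$ beyond $R^2/4$. Given the direction of $\theta$, the last event thus has probability at most

$$\psi_E\exp\big(-D_E^2(\gamma^2-2/R^2)/4\big)\le\psi_E\exp(-R^2\gamma^2/32).$$

The directions within angle $(i+1)/R$ of $E$ have measure $O_d((i+2)^{d-1})\,\sigma(E)$. The probability that $E$ is counted is therefore at most

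$$\sigma(E)\psi_E\sum_{i\ge\lfloor K/3\rfloor}O_d\big((i+2)^{d-1}\big)e^{-i^2/32}\le\epsilon\,\sigma(E)\psi_E$$

for large $K$. By (10), $\mathbb E(\nu'-1)^+\le\epsilon\bar q$, which proves (9). ∎

### 5.3 Proof of Lemma 5.3

We will show that the sales of a block come from a small box, where Lemma 4.3 applies, and from rare realizations of the noise, whose contribution is nearly linear.

If $q(S)\le\bar q/R^{d+1}$, the empty set suffices. Otherwise, guess $q\in[q(S),2q(S)]$ from (7), and define $z$ by $\Psi(z)=q/\epsilon$. For large $R$, we have $R/2\le z\le2R$. We use the standard bounds

$$\phi(z)\le2z\Psi(z),\qquad\Psi(z-s/z)\le e^{2s}\Psi(z)\qquad(z\ge1,\ s\ge0).\tag{11}$$

Let $g_\ell(s)=\Pr(D_\ell<z+s/z)$. This function is log-concave and nondecreasing, and (8) gives $\sum_{\ell\in S}g_\ell(0)\le2\epsilon$.

*The box.* Rotate so that one direction of the block is the first axis. Write $\theta=(\theta_1,\theta')$ and $y=z(\theta_1-z)$. Every $e_\ell$ in the block has first coordinate in $[1/2,1]$, and its remaining coordinates have norm at most $2\Lambda/z$. Therefore

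$$e_\ell\cdot\theta>z-1/z\quad\Longrightarrow\quad y>-1-4\Lambda\|\theta'\|.$$

By (11), the density of $(y,\theta')$ is at most $(2q/\epsilon)\exp(-y-\|\theta'\|^2/2)$. The exponential factor is integrable over the region on the right. Hence there is a constant $W=W(d,\epsilon)$ such that the box $J=\{|y|\le W,\ \|\theta'\|_\infty\le W\}$ satisfies

$$\Pr\big(\theta\notin J\text{ and }e_\ell\cdot\theta>z-1/z\text{ for some }\ell\text{ in the block}\big)\le\epsilon q.\tag{12}$$

When $J$ is mapped affinely onto $I$, the density on $I$ is at most $\lambda q$, where $\lambda=2e^W(2W)^d/\epsilon$. On $J$ we also have $e_\ell\cdot\theta\le z+W'/z$, where $W'=W(1+2\Lambda\sqrt d)$.

*The linear part.* Put

$$a_\ell=g_\ell(-1),\qquad w_\ell=\pi_\ell\Pr(\theta\notin J,\ D_\ell<z-1/z,\ U_\ell>U_0).$$

Let $\Pi_J(A)=\mathbb E[r(A,\theta);\,\theta\in J]$. Every subset $A$ of the block satisfies

$$\Pi_J(A)+w(A)-a(A)\,q(A)\ \le\ \Pi(A)\ \le\ \Pi_J(A)+w(A)+\epsilon q.\tag{13}$$

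The upper bound follows from (12). For the lower bound, the event defining $w_\ell$ leads to a purchase of $\ell$ unless another product of $A$ is positive. By independence, this exception has probability at most $a_\ell\,q(A)$. In particular, (13) gives $w(S)\le2q$, so we may ignore products with $w_\ell>2q$.

*The protected products.* Let $B=\{\ell\in S:g_\ell(-1)>\epsilon g_\ell(0)\}$. For $\ell\in B$, log-concavity gives $g_\ell(W')\le\epsilon^{-W'}g_\ell(0)$. Thus $B$ is $b$-light on the box, with $b=\epsilon^{-W'}$.

For $\ell\in S\setminus B$, log-concavity gives $g_\ell(-i)\le\epsilon^ig_\ell(0)$ for all integers $i\ge1$. By (11),

$$w_\ell\le\sum_{i\ge1}g_\ell(-i)\,\Psi\Big(z-\frac{i+1}z\Big)\le g_\ell(0)\,\frac q\epsilon\sum_{i\ge1}\epsilon^ie^{2(i+1)}\le2e^4q\,g_\ell(0).$$

Hence $w(S\setminus B)=O(\epsilon)q$.

*The list.* For each guess $q$, run LIST$(\epsilon/(8\lambda),b)$ on the box, with labels $\lfloor Nw_\ell/(\epsilon q)\rfloor$ and $\lfloor Na_\ell/\epsilon\rfloor$. These labels are at most $2N/\epsilon$. Lemma 4.3 gives a set $S'$ with $B\subseteq S'\subseteq S$ and an output $A$ such that $c(A)\le c(S)$ and

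$$\Pi_J(A)\ge\Pi_J(S)-\epsilon q,\qquad w(A)\ge w(S')-\epsilon q\ge w(S)-O(\epsilon)q,\qquad a(A)\le a(S')+\epsilon\le3\epsilon.$$

The lemma follows from (13) and $q\le2q(S)$. ∎

## 6. Proof of Lemma 2.1

Unless P = NP, neither maximum independent set nor minimum vertex cover has a PTAS on cubic graphs [1]. We first give reductions with constant noise and $U_0=0$.

*(a)* Take a cubic graph on $\{1,\dots,n\}$. After removing any $K_4$ components, we can color it with colors $1,2,3$ in polynomial time, by Brooks' theorem. Let $b_i\in\mathbb R^7$ be the unit vector along $(1,i,\dots,i^6)$. Let $a_j$ be the unit vector along the coefficient vector of the polynomial $\frac12-\prod_{i\sim j}(s-i)^2$. Then $|a_j\cdot b_i|\ge n^{-O(1)}$, and this inner product is positive exactly when $i$ and $j$ are adjacent.

We assign vertex $i$, of color $g$, a vector $x_i\in\mathbb R^{44}$. Its first two coordinates are $(1,0)$, $(2,1)$ or $(2,2)$, for $g=1,2,3$ respectively. The other coordinates form six copies of $\mathbb R^7$, indexed by unordered pairs of colors with repetition allowed. In copy $\{g,h\}$, place $a_i/\sqrt3$ if $h>g$ and $b_i/\sqrt3$ if $h\le g$. All other entries are zero. Thus $\|x_i\|^2$ is $2$, $6$ or $9$, according to the color.

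For $j\ne i$, consider $x_j\cdot x_i-\|x_j\|^2$.

* If $j$ has a lower color than $i$, it equals $a_j\cdot b_i/3$.
* If the colors agree, it equals $-\|x_i-x_j\|^2/2\le-\|b_i-b_j\|^2/6$.
* If $j$ has a higher color, it is at most $-1$, by the Cauchy–Schwarz inequality.

For some $\gamma=n^{-O(1)}$, it is therefore at least $\gamma$ when $j$ is a neighbor of $i$ of lower color, and at most $-\gamma$ otherwise.

Set $t=7n/\gamma$, $U_j(\theta)=x_j\cdot\theta-t\|x_j\|^2$ and $c_j=0$. Use the unnormalized margins $\pi_j=1/\Pr(U_j>0)$. Conditionally on $U_i>0$, we have $\|\theta-tx_i\|\le n$ with probability $1-o(1/n)$. In that event $U_i\le3n$, each neighbor of lower color has utility at least $4n$, and all other products have negative utility.

It follows that $\Pi(S)$ is within $o(1)$ of the number of vertices in $S$ that have no neighbor of lower color in $S$. These vertices form an independent set, and they are all of $S$ when $S$ is independent. A PTAS for ASSORTMENT would thus give one for independent set.

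*(b)* Number the edges of a cubic graph, and let $\theta=(s,s^2,\dots,s^6)$ for a uniformly random edge number $s$. Give vertex $i$ the utility $\frac12-\prod_{s'}(s-s')^2$, where $s'$ ranges over its three edges. This utility is affine in $\theta$. With unit margins and costs, $\Pi(S)$ is the fraction of edges covered by $S$. If $C$ is the size of a minimum vertex cover, there are at most $3C$ edges. An assortment with profit at least $1-\epsilon$ then extends to a cover of size at most $(1+3\epsilon)C$. Trying every $C$ would give a PTAS for vertex cover.

In both reductions, the data can be rounded to polynomially many bits, and multiplying all utilities by $2^{\mathrm{poly}(n)}$ makes the effect of added Gumbel noise on every profit $o(1)$. In (a), this holds because the margins are at most $2^{\mathrm{poly}(n)}$ and all utility differences are normal with standard deviation at least $n^{-O(1)}$. In (b), it holds because the margins are equal and all product utilities have absolute value at least $1/2$. ∎
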